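# How Misleading Can a Stale History Be? Maximal Inequalities and Extremal Examples for Sample Path Causal Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schamberg and Coleman measure the influence of a time series $Y$ on a time series $X$ along a sample path by a relative entropy whose mean is the directed information rate $\bar I$. To make it estimable, they give the restricted predictor a stale history of $Y$. At any fixed lag this can only lower the mean, but on individual paths it can raise the measure. We study how large the effect can be. For stationary finite-alphabet processes, the supremum over all lags has mean at most $2\bar I$, and binary Markov processes show that the constant 2 cannot be improved. We then construct jointly Markov processes that approach an explicit curve $\Lambda(\bar I)$. No process exceeds this curve if $\bar I$ is at most 1 bit or at least 1.105 bits. In between, the curve is within 0.4% of optimal. With $r\ge2$ separately delayed sources that are independent given the restricted history, the worst case is asymptotic to $\bar I\ln^{r-1}(1/\bar I)/r!$ as $\bar I\to0$. With two dependent sources it is unbounded.

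**Index Terms.** Causality, Relative Entropy, Directed Information, Maximal Inequality, Martingale.

## I. Introduction

Directed information (DI) records how much the past of $Y$ improves the prediction of $X$ on average. Schamberg and Coleman [1] refine it to a measure $C$ that depends on the realized history. It is the relative entropy between the predictions of $X$ made with and without the past of $Y$.

The second of these predictions usually has infinite memory, even when $(X,Y)$ is Markov. The remedy in [1] is to let it use the past of $Y$ with a lag $k$. For Markov pairs, the resulting *partial causal measure* $C^{(k)}$ has finite memory. Its guarantee is
$$E[C^{(k)}]\le E[C]=\bar I\qquad\text{for each fixed }k. \tag{1}$$

This guarantee concerns averages, whereas the purpose of the measure is to describe individual paths. The simulations in [1] show that $C^{(k)}$ sometimes exceeds $C$, because old values of $Y$ can point away from the recent ones. An analyst who inspects several lags at each time and reports the largest value is therefore not covered by (1). We ask how much of (1) survives when the lag may depend on the path.

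Our contributions are as follows.

- For a single source, (1) survives with a factor of 2, and with no smaller factor.
- We construct processes whose stale histories are as misleading as possible, and obtain the worst case in closed form. Optimality is exact outside the interval $\ln2<\bar I<\ln3-\frac13$, and holds to within 0.4% inside it.
- For several sources, no constant factor suffices. We find the sharp weak-influence asymptotics for conditionally independent sources, and show that dependent sources admit no bound in terms of $\bar I$.

Section II reviews earlier work. Section III gives the factor of 2 and the examples, and Section IV gives the converse. Section V treats several sources, and Section VI discusses what remains open. The proofs are in the appendices.

### A. Notation and Definitions

Logarithms are natural, and $h_2$ is the binary entropy. The target $X$, source $Y$ and side information $Z$ are jointly stationary finite-alphabet processes indexed by $\mathbb Z$. The side information may be constant. Let $\mathcal R=\sigma(X_i,Z_i:i<0)$ be the restricted history, and put
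$$p^{(k)}=P(X_0\in\cdot\mid\mathcal R,\ Y_i:i\le-k),\qquad p^{(\infty)}=P(X_0\in\cdot\mid\mathcal R).$$
The stationary forms of the measures in [1] are
$$C^{(k)}=D(p^{(1)}\Vert p^{(k)}),\qquad C=C^{(\infty)},\qquad \bar I=E[C].$$
We call a collection of processes *regular* if it is jointly Markov of finite order, is irreducible and aperiodic on its support, and has no instantaneous influences.

For a measure $\omega$ on the alphabet $\mathcal X$, write $\omega(h)=\sum_x\omega(x)h(x)$ and $|\omega|=\omega(1)$. For $a,b\ge0$ let
$$\phi(a,b)=a\ln(a/b)-a+b\in[0,\infty],$$
with the usual conventions at zero. For measures, $\phi$ is summed over letters, so it equals $D$ on probability vectors.

## II. Related Work

### A. Bounds on Directed Information

Kontoyiannis and Skoularidou [2] note that truncating the history of a jointly Markov pair gives an upper bound on the DI rate. Stale histories and the lower bound (1) come from [1], [3]. In these works the window or lag is fixed in advance.

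### B. Maximal Inequalities

As the lag decreases, $p^{(k)}$ is a martingale. The classical maximal inequality for conditional information [4] gives $E\sup_kC^{(k)}\le\bar I+1$. Harremoës [5] relates the extremes of a positive martingale to information divergence. Arguments of that kind, applied letter by letter, improve the bound to the positive root $u$ of $u-1+e^{-u}=\bar I$. For weak influences this is of order $\sqrt{\bar I}$. Both bounds allow the lag to depend on the outcome $X_0$, whereas here it may depend only on the history.

Our Lemma 1 is a discrete form of the Azéma–Yor identity [6], and Theorem 1 is a short consequence of it. Dubins, Gilat and Meilijson [7] solve a related extremal problem for the diameter of a real martingale. Our main converse follows the pathwise approach to martingale inequalities [8]. Its device of enlarging a set just enough to absorb each new point is borrowed from streaming algorithms for enclosing balls [9].

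### C. Several Filtrations

Cairoli [10] showed that maximal inequalities can be iterated over commuting filtrations at the price of logarithmic factors. Dubins and Pitman [11] showed that a bounded two-parameter martingale can diverge without such a condition. Section V establishes counterparts of both phenomena for causal influence. To our knowledge, the sharp statements below have not appeared before.

## III. The Peak Causal Measure

Define the *peak causal measure* by
$$C^{\max}=\sup_{1\le k\le\infty}C^{(k)}.$$
It has a meaning in the horse race considered in [1]. A bookmaker posts fair odds $1/p^{(k)}$ from a delayed feed and draws no inference from the size of the delay. A fully informed proportional gambler then has conditional expected log return $C^{(k)}$. Thus $\bar I$ is the gambler's expected growth rate against a bookmaker with no feed, and $E[C^{\max}]$ is the rate if the gambler controls the delay.

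**Theorem 1.** *For all jointly stationary finite-alphabet processes, $E[C^{\max}]\le2\bar I$.*

The proof is in Appendix C-A. We now give three examples.

### A. A Stopped Random Walk

Let $Y$ be a sequence of fair signs. Form a random walk from its last $d$ values, stop the walk when its range reaches a prescribed size, and let the final position slightly bias the next value of $X$. The walk stops at one end of its range, so some stale history points to the other end.

**Proposition 1.** *For every $c<2$ there is a regular pair of binary processes, with $Y$ i.i.d. and all transition probabilities positive, such that $E[C^{\max}]>c\bar I>0$.*

The proof is in Appendix B-A.

### B. A Race Between Two Horses

The first example has a very weak influence. For a stronger one, let the conditional probability of a binary outcome move in small fair steps from $p$ until it reaches 0 or 1. Then $\bar I=h_2(p)$. The most misleading history is the one at which the eventual winner looked weakest, and $E[C^{\max}]$ approaches $2h_2(p)$. The factor of 2 therefore persists up to one full bit.

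### C. A Shrinking Field

Above one bit, fix $\kappa<1/2$ and use many horses. Each horse has a baseline probability, and these initially sum to one. A favorite group with total baseline $\kappa$ also holds all the probability in excess of the baselines. The baselines of the other horses are lowered steadily, and occasionally a new favorite group is drawn from among them. When the total baseline reaches $2\kappa$, the favorite group and the rest run the two-horse race.

This example motivates the definitions
$$I_\kappa=\ln\frac1\kappa-1+2\kappa,\qquad \Lambda(I_\kappa)=\ln\frac1{\kappa(1-\kappa)},\qquad 0<\kappa\le\tfrac12. \tag{2}$$
As $\kappa$ decreases, $I_\kappa$ increases from $\ln2$ to infinity. Put $\Lambda(I)=2I$ for $I\le\ln2$. Differentiation gives $\Lambda'(I_\kappa)=1/(1-\kappa)$, so $\Lambda$ is increasing and concave.

**Theorem 2.** *For all $I,\varepsilon>0$ there is a regular finite-alphabet pair $(X,Y)$, with $X$ i.i.d., such that*
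$$\bar I\le I\qquad\text{and}\qquad E[C^{\max}]\ge\Lambda(I)-\varepsilon.$$
*If $I\le\ln2$, then $X$ can be taken binary.*

The proof is in Appendix C-B. Since $X$ is i.i.d., assuming marginal Markovicity would not remove the effect.

## IV. Optimality of the Examples

Theorem 1 treats each letter of $\mathcal X$ separately. To match the shrinking field, we must also use the fact that all letters share one lag.

**Theorem 3.** *For all jointly stationary finite-alphabet processes and all $0<\kappa\le1/3$,*
$$E[C^{\max}]\le\ln\frac1{\kappa(1-\kappa)}+\frac{\bar I-I_\kappa}{1-\kappa}.$$

The proof is in Appendix C-C. It builds a reference measure that is updated along the martingale of predictions, without increasing its expected log loss. This measure controls the probability that every earlier prediction assigned to every set of letters.

Let $\Phi(I)$ be the supremum of $E[C^{\max}]$ over all jointly stationary processes, on all finite alphabets, with $\bar I\le I$.

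**Corollary 1.** *If $I\le\ln2$ or $I\ge\ln3-\frac13$, then $\Phi(I)=\Lambda(I)$. For the remaining values, $\Lambda(I)\le\Phi(I)\le1.004\,\Lambda(I)$.*

*Proof.* The lower bound is Theorem 2. The equalities follow from Theorem 1, and from Theorem 3 with $I_\kappa=I$. In the remaining interval, these theorems give $\Phi(I)\le\min\{2I,\frac32I+c\}$, where $c=\ln\frac32-\frac12\ln3+\frac12$. Both lines are tangent to the concave function $\Lambda$, so their minimum has its largest ratio to $\Lambda$ at the crossing $I=2c\in(0.7123,0.7124)$. There $\Lambda(2c)\ge\Lambda(I_{0.41})>1.4192$. ∎

## V. Several Sources

Let $Y$ consist of $r$ sources, each with its own lag in $\{1,2,\dots,\infty\}$. The rate $\bar I$ still refers to all of $Y$, and $C^{\max}$ is now the supremum over lag vectors.

**Assumption 1.** *The pasts of the $r$ sources are mutually independent given $\mathcal R$.*

Let $\Phi_r(I)$ be the supremum of $E[C^{\max}]$ over jointly stationary finite-alphabet processes that satisfy Assumption 1 and have $\bar I\le I$.

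**Theorem 4.** *For each fixed $r\ge2$,*
$$\Phi_r(I)=\frac{1+o(1)}{r!}\;I\,\ln^{r-1}\frac1I\qquad\text{as }I\to0.$$
*The lower bound is attained by regular processes with binary $X$ and suitable side information.*

The proof is in Appendix C-D. Without Assumption 1, no bound in terms of $\bar I$ is possible.

**Proposition 2.** *For all $I>0$ and $B<\infty$ there is a regular collection with two sources, binary $X$ and no side information, such that $\bar I\le I$ and $E[C^{\max}]\ge B$.*

The proof is in Appendix B-B.

## VI. Discussion

With one source, half the mean of the partial causal measure is a lower bound on the DI rate, however the lag is chosen from the history. No larger fraction is valid in general. If several sources are given separate path-dependent lags, no positive fraction is valid.

We have not determined $\Phi$ exactly between 1 and about 1.104 bits, and we conjecture that it equals $\Lambda$ there too. Inequality (7) below fails for $\kappa$ close to $1/2$, so closing this interval requires another idea. Our examples also use large Markov orders, and all but the first use large source alphabets. The worst case at a fixed order and fixed alphabets remains open.

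## Appendix A: Useful Lemmas

### A. Martingales and Their Realization

**Lemma 1.** *Let $m_0,\dots,m_n$ be a bounded nonnegative martingale. Let $e_t$ be its running minimum, or its running maximum. Then $E\phi(m_n,e_n)\le E\phi(m_n,m_0)$.*

*Proof.* For any $v\ge0$ known at time $t$,
$$E\phi(m_n,v)=E\phi(m_n,m_t)+E\phi(m_t,v).$$
Since $e_t\in\{e_{t-1},m_t\}$, we have $\phi(m_t,e_t)\le\phi(m_t,e_{t-1})$. Hence $E\phi(m_n,e_t)$ is nonincreasing in $t$. ∎

**Lemma 2.** *Let $\xi_1,\dots,\xi_d,X$ be finite-valued random variables, and put $M_t=P(X\in\cdot\mid\xi_1,\dots,\xi_t)$. There is a regular pair with an i.i.d. target for which*
$$\bar I=E\,D(M_d\Vert M_0),\qquad E[C^{\max}]=E\max_tD(M_d\Vert M_t).$$

*Proof.* Take independent copies of the variables, indexed by $i\in\mathbb Z$. Copy $i$ emits its $\xi_t$ at time $i-d-1+t$, and emits its outcome $X_i$ at time $i$. Let $Y_i$ list the $d$ symbols $\xi_t$ emitted at time $i$.

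Symbols emitted at the same time belong to different copies, so they are independent given the past. The law of each depends only on the earlier symbols of its own copy, which were emitted in the last $d$ steps. The process is therefore Markov of order $d$, without instantaneous influences. It is finitely dependent, hence irreducible and aperiodic on its support. Finally, $p^{(k)}$ equals $M_{(d+1-k)^+}$ for copy 0. ∎

If each $\xi_t$ is assigned to one of several sources, the same construction applies. A lag vector then reveals an arbitrary initial segment of the symbols of each source.

### B. A Family of Sets of Predictions

Fix $0<\kappa\le1/3$ and put $\theta=(1-\kappa)/\kappa\ge2$. Define positive functions $U,V$ on $(-\infty,2\kappa)$ as follows. For $u\le\kappa$, let
$$U(u)=\kappa e^{\theta(u-\kappa)},\qquad V(u)=\left(\frac{(1-u^+)e^{u^+}}{(1-\kappa)e^\kappa}\right)^{\theta}.$$
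For $0<z\le\kappa$, write $\bar z=2\kappa-z$ and let
$$U(\bar z)=\bar z/V(z),\qquad V(\bar z)=z/U(z).$$
Both functions are $C^1$. Define $w$ and $\lambda$ by $U'/U=(1-\lambda)w$ and $V'/V=-\lambda w$. For $u\le\kappa$ this gives $\lambda=u^+$ and $w=\theta/(1-u^+)$. At $\bar z$ it gives
$$\alpha:=(1-\lambda)w=\frac1{\bar z}-\frac{\theta z}{1-z},\qquad \beta:=\lambda w=\frac1z-\theta.$$
Since $\theta z/(1-z)\le1$, we have $\alpha\ge1/\bar z-1>0$. Also $\beta\ge1$. Put
$$\Delta(y)=\alpha(1-y)-\beta y,\qquad\text{so that}\qquad \Delta(z)=\frac{1-2\kappa}{\bar z}. \tag{3}$$
On $\mathcal D=\{(u,v):u,v<2\kappa,\ u+v\le2\kappa\}$, define
$$a=U(u)V(v),\qquad b=U(v)V(u),\qquad \gamma=1-\lambda(u)-\lambda(v).$$

**Lemma 3.** *The map $(u,v)\mapsto(a,b)$ is a bijection from $\mathcal D$ onto $\{a,b>0,\ a+b\le2\kappa\}$. Moreover $\gamma>0$, the inverse is $C^1$, and*
$$\gamma\,w(u)\,du=(1-\lambda(v))\,d\ln a+\lambda(v)\,d\ln b. \tag{4}$$
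*The function $F(a,b)=u^+$ has the following properties.*

1. *$F(a,b)=a$ when $a+b=2\kappa$, and always $a\le\kappa V(0)e^{\theta(F(a,b)-\kappa)}$.*
2. *Fix $W\le2\kappa$ and let $f(p)=F(Wp,W(1-p))$. Then $f(p)/p$ and $(1-f(p))/(1-p)$ are nondecreasing, and $f(p)\le\lambda(u)\le p$.*

*Proof.* Clearly $\gamma>0$ if $u,v\le\kappa$. If $v=\bar z$, then $u\le z$ and $\gamma w(v)=\Delta(u^+)\ge\Delta(z)>0$. The remaining case is symmetric. The Jacobian of $(\ln a,\ln b)$ is $\gamma w(u)w(v)>0$, and differentiation gives (4).

The function $U/V$ increases from 0 to $\infty$. So the points of $\mathcal D$ with $a/b=p/(1-p)$ form an increasing curve from $(-\infty,-\infty)$ to $(2\kappa p,2\kappa(1-p))$. At this endpoint $(a,b)=(u,v)$. By (4), $a+b$ increases along the curve from 0 to $2\kappa$. This proves bijectivity and the first part of property 1.

We have $\alpha\le\theta$, because $\theta\bar z\ge1-z$. Hence $U(u)\le\kappa e^{\theta(u-\kappa)}$ everywhere. Since $V\le V(0)$, property 1 follows.

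For property 2, first note that $\lambda(u)\ge u^+$. At $u=\bar z$ this follows from
$$\beta(1-\bar z)-\alpha\bar z=(1-2\kappa)\Big(\beta-\frac{\theta z}{1-z}\Big)\ge0.$$
Write $l=\lambda(v)$ and $o=a/b=p/(1-p)$. At fixed $W$, (4) gives
$$\frac{du}{dp}=\frac{1-l-p}{p(1-p)\,\gamma\,w(u)}.$$
We show that, whenever $u\ge0$,
$$1-l-lo\ge u\,\gamma\,w(u), \tag{5}$$
$$(1-l)/o-l\le(1-u)\,\gamma\,w(u). \tag{6}$$
Inequality (5) implies $l\le1-p$. This persists for $u<0$, because $o$ increases with $u$. Thus $u$ is nondecreasing in $p$ and, by symmetry, $\lambda(u)\le p$. Where $f>0$, (5) and (6) say that $f/p\le f'\le(1-f)/(1-p)$. Property 2 follows.

If $v<0$, then (5) is the same as at $v=0$, and (6) is weaker. So assume $u,v\ge0$.

*Case 1: $u\le z$ and $v=\bar z$.* Here $o=\frac z{\bar z}\big(\frac{1-z}{1-u}\big)^\theta$. Inequality (5) is equivalent to
$$(1-\theta u)\Delta(u)\ge\beta\big(o(1-u)-u\big).$$
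Let $\delta=z-u$. Since $o(1-u)\le z(1-z)/\bar z$, the right side is at most $\beta(z\Delta(z)+\delta)$. The left side equals $(\beta z+\theta\delta)(\Delta(z)+(\alpha+\beta)\delta)$. Comparing coefficients of $\delta$, it suffices that $\theta\Delta(z)\ge\beta z(\theta-\alpha)$. After multiplication by $\bar z$, this reads
$$\theta(1-2\kappa)\ge\frac{1-\theta z}{1-z}\big(1-2\kappa-(\theta-1)z\big),$$
which is true.

Inequality (6) reads $\alpha/o-\beta\le\theta\Delta(u)$. The left side is convex in $u$ and the right side is affine, so we check the endpoints. At $u=z$, the left side is $\theta(1-2\kappa)/(1-z)\le\theta\Delta(z)$. At $u=0$, with $t=\theta z<1$, we need
$$\alpha\bar z\le(1-z)^\theta(t\alpha+1-t). \tag{7}$$

Suppose first that $\bar z\le1/3$. Dividing (7) by $\alpha\bar z\le1$, we see that $(1-z)^{-\theta}\le1+2\theta z$ suffices. By convexity it is enough to check $z=\kappa$. There $(1-\kappa)^{-\theta}\le e^{1-\kappa/2}\le3-2\kappa$, since $\kappa\le1/3$.

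Suppose next that $\bar z\ge1/3$, and put $c=1-t/2$. Since $\theta\ge2$, we have $(1-z)^\theta\ge c^2$ and $\bar z+t/2\le(1+\kappa)/2\le2/3$. Thus $\bar z\le c-1/3$ and $2/3\le c\le1$. Substituting for $\alpha$ and dividing by $t$, it suffices to show
$$c^2\Big(\frac1{\bar z}-1\Big)+\frac{\bar z-tc^2}{1-z}-\frac{1+c}2\ge0.$$
As $tc^2\le8/27<\bar z$, we may drop the denominator $1-z$. The resulting expression decreases in $\bar z$ for $\bar z\le c$. At $\bar z=c-1/3$ it equals
$$\frac1{9c-3}+2\Big(c-\frac12\Big)^3-\frac14.$$
This is clearly positive for $c\le7/9$. On $[7/9,0.85]$ its first two terms exceed $0.215$ and $0.042$. On $[0.85,1]$ they exceed $0.166$ and $0.085$. This proves (7).

*Case 2: $u=\bar z$ and $v\le z$.* Here $o=\frac{\bar z}z\big(\frac{1-v}{1-z}\big)^\theta$ and $\gamma w(u)=\Delta(v)$. The left side of (5) is convex in $v$, because $v(1-v)^\theta$ is concave on $[0,2\kappa]$. The right side, $\bar z\Delta(v)$, is its tangent at $v=z$: both have value $1-2\kappa$ and slope $-1-\bar z/z+\theta\bar z/(1-z)$ there. This proves (5).

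The left side of (6) is also convex in $v$. At $v=z$, (6) says $z\Delta(z)\le(1-\bar z)\Delta(z)$. At $v=0$, it follows from $\alpha\ge(1-\bar z)/\bar z$ and
$$(1-\bar z)^2=(1-2\kappa+z)^2\ge4(1-2\kappa)z\ge z.$$

*Case 3: $u,v\le\kappa$.* Here $o=\big(\frac{1-v}{1-u}\big)^\theta$ and $\gamma=1-u-v$. The right sides of (5) and (6) are $\theta u\gamma/(1-u)$ and $\theta\gamma$.

If $u\ge v$, then $vo\le u$, because $y(1-y)^\theta$ increases on $[0,\kappa]$. So the left side of (5) is at least $\gamma$, which suffices. The left side of (6) is at most $\gamma$, because $1/o\le(1-u)/(1-v)$.

If $u\le v$, then $o\le(1-v)/(1-u)$. The left side of (5) is at least $(1-v)\gamma/(1-u)$, and $1-v\ge\theta u$. For (6), convexity in $u$ leaves only $u=0$, where we need $(1-v)^{1-\theta}\le v+\theta(1-v)$. The left side increases in $v$ and the right side decreases. The value $v=\kappa$ is covered by Case 1 with $z=\kappa$. ∎

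Call $h:\mathcal X\to[0,1]$ a *test* if it is not identically 0 or identically 1. For a strictly positive measure $\omega$ with $|\omega|\le2\kappa$, put $F_\omega(h)=F(\omega(h),\omega(1-h))$. Let $\mathcal B(\omega)$ be the set of probability vectors $q$ such that
$$q(h)\ge F_\omega(h)\qquad\text{for every test }h.$$

**Lemma 4.** *Let $\omega$ be as above, and let $q$ be a strictly positive probability vector. There is a strictly positive $\omega'$ with*
$$|\omega'|\le|\omega|,\qquad q(\ln\omega')\ge q(\ln\omega),\qquad \mathcal B(\omega')\supseteq\mathcal B(\omega)\cup\{q\}.$$

*Proof.* For a test $h$, let $a=\omega(h)$ and $b=\omega(1-h)$, with parameters $(u,v)$. Define the probability vector
$$N_h=\omega\cdot\Big(\frac{1-\lambda(v)}a\,h+\frac{\lambda(v)}b\,(1-h)\Big).$$
We claim that $N_h\in\mathcal B(\omega)$. Let $W=|\omega|$ and $p_*=b/W$. By property 2 and symmetry, $f(p_*)\le\lambda(v)\le p_*$. Therefore
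$$\frac{f(p_*)}{p_*}\,\frac\omega W\le N_h\le\frac{1-f(p_*)}{1-p_*}\,\frac\omega W.$$
Let $g$ be a test with $\omega(g)=Wp$. If $p\le p_*$, apply the lower bound to $g$. If $p\ge p_*$, apply the upper bound to $1-g$. In both cases property 2 gives $N_h(g)\ge f(p)$, as claimed.

Now minimize $|\omega'|$ subject to
$$|\omega'|\le|\omega|,\qquad q(\ln\omega')\ge q(\ln\omega),\qquad F_{\omega'}(h)\le F_\omega(h)\ \text{ for all tests }h.$$
The first two constraints keep every entry away from zero, so the feasible set is compact. It contains $\omega$. We must show that a minimizer $\omega'$ has $q\in\mathcal B(\omega')$.

Suppose instead that $q(g)<F_{\omega'}(g)$ for some test $g$. Put $\omega_s=\omega'e^{s(q(g)-g)}$. The strict inequality persists for small $s\ge0$, and $q(\ln\omega_s)$ is constant. The mass $|\omega_s|$ strictly decreases, because $q(g)<F_{\omega_s}(g)\le\omega_s(g)/|\omega_s|$.

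For every test $h$, (4) shows that the derivative of its parameter $u$ has the sign of $q(g)-N_h(g)$, with $N_h$ formed from $\omega_s$. By the claim, this is at most $q(g)-F_{\omega_s}(g)<0$. So $\omega_s$ is feasible, which contradicts minimality. ∎

## Appendix B: Proof of Propositions

### A. Proof of Proposition 1

Fix $n$ and $d$. Let $S_0=0,S_1,\dots,S_d$ be the walk with steps $Y_{-d},\dots,Y_{-1}$, frozen when its maximum minus its minimum first equals $n$. Given the past, let $X_0=1$ with probability $\frac12+\varepsilon S_d$, where $\varepsilon<1/(2n)$. Define the other $X_i$ by shifting.

Condition on all $Y_i$ with $i<-d$. Among past values of $X$, only $X_{-d+1},\dots,X_{-1}$ then carry information about the steps. Each has likelihood $\frac12(1+O(\varepsilon))$. Hence, uniformly over lags and histories,
$$p^{(k)}(1)=\tfrac12+\varepsilon S_{(d+1-k)^+}+O(\varepsilon^2),$$
$$C^{(k)}=2\varepsilon^2\big(S_d-S_{(d+1-k)^+}\big)^2+O(\varepsilon^3).$$
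As $\varepsilon\to0$, the ratio $E[C^{\max}]/\bar I$ tends to $E\max_t(S_d-S_t)^2/E S_d^2$.

Now let $d\to\infty$. The numerator tends to $n^2$. The denominator tends to the mean freezing time, which is $n(n+1)/2$, because raising the range from $j-1$ to $j$ takes $j$ steps on average. The limit $2n/(n+1)$ exceeds $c$ for large $n$. ∎

### B. Proof of Proposition 2

Let $X\sim\mathrm{Bern}(p)$ with $0<p\le1/2$ and $h_2(p)\le I$. Let $B_1,\dots,B_n$ be copies of $X$, each flipped independently with probability $\eta$. Let $K_1,\dots,K_n$ be independent fair bits. One source emits $K_n,\dots,K_1$. The other then emits $K_1\oplus B_1,\dots,K_n\oplus B_n,X$. Lemma 2 gives a regular collection with $\bar I=h_2(p)$.

Reveal $K_n,\dots,K_j$ and the first $j$ symbols of the second source. This reveals $B_j$ together with independent noise. If $B_j\ne X$, the true outcome has conditional probability at most $\eta/(p(1-\eta))$. Hence, for small $\eta$,
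$$E[C^{\max}]\ge\big(1-(1-\eta)^n\big)\ln\frac{p(1-\eta)}\eta.$$
Take $\eta$ small and then $n$ large. ∎

## Appendix C: Proof of Theorems

For the upper bounds, monotone convergence lets us restrict the lags to $\{1,\dots,n,\infty\}$. With one source, list the predictions in order of decreasing lag as $M_0,\dots,M_n$. They form a martingale with $E\,D(M_n\Vert M_0)=\bar I$.

### A. Proof of Theorem 1

Let $J_n$ and $S_n$ be the letterwise minimum and maximum of $M_0,\dots,M_n$. Since $\phi(a,\cdot)$ is convex and nonnegative,
$$\max_tD(M_n\Vert M_t)\le\phi(M_n,J_n)+\phi(M_n,S_n).$$
By Lemma 1, each term on the right has mean at most $\bar I$. ∎

### B. Proof of Theorem 2

Given a martingale of probability vectors on a finite tree, draw $X$ from its final value. Lemma 2 then applies, so it suffices to construct such martingales.

*The race.* Split the alphabet into two sides, and keep the conditional law within each side fixed. Let the mass of one side follow a simple random walk on $\delta\mathbb Z$ until it reaches 0 or 1. The final value $Q$ is the conditional law on the winning side. During the race,
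$$D(Q\Vert M_t)=\ln\frac1{M_t(\text{winner})}.$$
By gambler's ruin, a side with initial mass $y$ visits a grid level $s\le y$ and then wins with probability
$$\frac{(1-y)s}{1-s}. \tag{8}$$
The race has unbounded duration. Stopping it at a fixed time cannot increase $E\,D(Q\Vert M_0)$. By Fatou's lemma, stopping late enough loses arbitrarily little of $E\max_tD(Q\Vert M_t)$. We may therefore compute with the completed race.

*The case $I\le\ln2$.* Run the race on two letters from a rational $p$ with $h_2(p)\le I$. Let $\varrho$ be the smallest mass held by the winner. By (8), as $\delta\to0$,
$$E\ln\frac1\varrho=\int_0^1P(\varrho\le s)\frac{ds}s\longrightarrow\sum_{y=p,\,1-p}\Big(\int_0^y\frac{1-y}{1-s}\,ds+y\ln\frac1y\Big)=2h_2(p).$$
Let $h_2(p)$ approach $I$.

*The case $I>\ln2$.* Take a rational $\kappa<1/2$ with $I_\kappa\le I$, and take $\delta$ such that $1/\delta$ and $\kappa/\delta$ are integers. We work on $[0,1)$. Only finitely many subsets will occur, and their atoms form the finite alphabet.

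We construct measures $J_t$ and sets $A_t$ with $|J_t|=1-t\delta$ and $J_t(A_t)=\kappa$, and put
$$M_t=J_t+\frac{t\delta}\kappa\,J_t|_{A_t}.$$
Start with Lebesgue measure and $A_0=[0,\kappa)$. Obtain $J_{t+1}$ by scaling $J_t$ on $A_t^c$ so that it loses mass $\delta$. With probability $t/(t+1)$, keep $A_{t+1}=A_t$. Otherwise *switch*: cut $A_t^c$ into pieces of $J_{t+1}$-mass $\delta$, and let $A_{t+1}$ be the union of $\kappa/\delta$ uniformly chosen pieces.

The mean change in the second term of $M_t$ is $\delta$ times the normalized restriction of $J_t$ to $A_t^c$. This cancels the change in the first term, so $M_t$ is a martingale. Stop at $T=(1-2\kappa)/\delta$. Both $A_T$ and its complement now have $J_T$-mass $\kappa$, and their $M_T$-masses are $1-\kappa$ and $\kappa$. Run the race between them.

We first bound the information. The measure $J_{t+1}$ is known at time $t$, and $M_t=J_t$ on $A_t^c$. With $y=J_t(A_t^c)$, it follows that
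$$E\phi(Q,J_{t+1})-E\phi(Q,J_t)=y\ln\frac y{y-\delta}-\delta\ge0.$$
Since $Q$ equals $J_T/\kappa$ on the winning side and vanishes elsewhere,
$$E\,D(Q\Vert M_0)\le E\phi(Q,J_T)=I_\kappa.$$

We next bound the peak. The first step is always a switch. Just before the last switch, $M_t$ equals $cJ_T$ on $A_T$, for a constant $c\le1+\delta/\kappa$. If $A_T$ wins, this history gives a divergence of at least $\ln(1/\kappa)-\delta/\kappa$. The other side starts the race at mass $\kappa$.

Let $\varrho$ be the minimum of $\kappa$ and the smallest mass of the winner during the race. Then $\max_tD(Q\Vert M_t)\ge\ln(1/\varrho)-\delta/\kappa$. Summing (8) over the two sides gives $P(\varrho\le s)=s/(1-s)$ at grid levels $s<\kappa$. As $\delta\to0$,
$$E\ln\frac1\varrho\longrightarrow\ln\frac1\kappa+\int_0^\kappa\frac{ds}{1-s}=\ln\frac1{\kappa(1-\kappa)}.$$
Let $I_\kappa$ approach $I$. ∎

### C. Proof of Theorem 3

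We may assume that the $M_t$ are strictly positive and the filtration is finite. To see this, mix every prediction with the uniform law with weight $\eta$, and cut all histories at time $-m$. As $m\to\infty$, both sides of the claimed inequality converge, by martingale convergence and boundedness. Then let $\eta\to0$, using Fatou's lemma on the left and convexity of $D$ on the right.

Let $J_t$ be the letterwise minimum of $M_0,\dots,M_t$. We construct adapted positive measures $\omega_t$, with $\omega_0=e^{2\kappa-1}M_0$, such that
$$M_t(\ln\omega_t)\ge M_t(\ln\omega_{t-1}), \tag{9}$$
$$\omega_t(h)\le\kappa V(0)\,e^{\theta(M_s(h)-\kappa)}\qquad\text{for all }s\le t\text{ and }0\le h\le1. \tag{10}$$

*First phase.* While $|J_t|\ge2\kappa$, put $\omega_t=e^{2\kappa-|J_t|}J_t$. For every $J$ with $J_t\le J\le J_{t-1}$,
$$M_t\big(\ln(J/J_{t-1})\big)\ge|J|-|J_{t-1}|. \tag{11}$$
Indeed, at letters where $J<J_{t-1}$ we have $M_t\le J$, and $J\ln(J/J_{t-1})\ge J-J_{t-1}$. Taking $J=J_t$ proves (9).

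For (10), note that $\omega_t(h)\le M_s(h)$. For every $y\ge0$,
$$ye^{-\theta y}\le\frac1{e\theta}\le\kappa V(0)e^{-\theta\kappa}.$$
The second inequality is equivalent to $1-2\kappa\le(\theta-1)\ln\frac1{1-\kappa}$, which holds because $(\theta-1)\kappa=1-2\kappa$.

*Second phase.* At the first time $t$ with $|J_t|<2\kappa$, choose $J$ on the segment from $J_{t-1}$ to $J_t$ with $|J|=2\kappa$. By (11), $M_t(\ln J)\ge M_t(\ln\omega_{t-1})$. By property 1 of Lemma 3, $\mathcal B(J)$ contains every probability vector that dominates $J$. In particular it contains $M_0,\dots,M_{t-1}$.

Starting from $J$, apply Lemma 4 successively to $M_t,M_{t+1},\dots$. The resulting measures satisfy (9), and their sets $\mathcal B$ contain all predictions seen so far. Property 1 gives (10) for tests, and continuity gives it for $h\equiv0$ and $h\equiv1$.

*Conclusion.* By (9) and the martingale property, $E\,M_t(\ln\omega_t)$ is nondecreasing. With $Q=M_n$, this gives
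$$E\,Q\big(\ln(Q/\omega_n)\big)\le\bar I+1-2\kappa. \tag{12}$$
Fix $s$ and put $h=\min\{1,Q/M_s\}$. Splitting the letters according to whether $M_s\le Q$ gives
$$D(Q\Vert M_s)\le\phi(Q,J_n)+Q(\ln h)+1-M_s(h).$$
By Jensen's inequality and $h^\theta\le h$,
$$\theta\,Q(\ln h)\le Q\big(\ln(Q/\omega_n)\big)+\ln\omega_n(h).$$
When we insert (10), the term $M_s(h)$ cancels, leaving
$$D(Q\Vert M_s)\le\phi(Q,J_n)+\frac{Q(\ln(Q/\omega_n))+\ln\kappa}\theta+\ln\frac1{1-\kappa}+1-2\kappa.$$
The right side does not depend on $s$. Lemma 1 and (12) now give
$$E\max_sD(Q\Vert M_s)\le\bar I+\frac{\bar I-I_\kappa}\theta+\Lambda(I_\kappa)-I_\kappa.$$
Since $1+1/\theta=1/(1-\kappa)$, this is the claim. ∎

### D. Proof of Theorem 4

*Lower bound.* Let $\pi_1,\dots,\pi_r$ be independent uniform bijections from $\{1,\dots,N\}$ to $\mathbb Z_N$. Source $j$ emits $\pi_j(N),\dots,\pi_j(1)$. For $\mathbf a\in\{1,\dots,N\}^r$, let $G_{\mathbf a}$ be the event $\sum_j\pi_j(a_j)=0$. Let $X$ be the indicator of $G_{\mathbf 1}$.

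Apply Lemma 2, and let $Z_i$ list all the source symbols of copy $i$. This is a function of the last $d$ source values, so the collection remains regular. The restricted history reveals exactly the copies $i<0$. Hence Assumption 1 holds, and $\bar I=h_2(1/N)\sim(\ln N)/N$.

Choose lags that leave $a_j$ symbols of source $j$ unrevealed. The unrevealed values are in uniformly random order. On $G_{\mathbf a}$, the stale probability of $X=1$ is therefore at least $1/\prod_ja_j$. If also $X=0$, then $C^{\max}\ge1/\prod_ja_j$.

Each $G_{\mathbf a}$ has probability $1/N$. Two distinct ones have joint probability at most $1/(N(N-1))$, as one sees by conditioning on all bijections except one at which the indices differ. Put $K=N/\ln^rN$ and $\mathcal A=\{\mathbf a:\prod_ja_j\le K\}$. Then $|\mathcal A|\le K(1+\ln K)^{r-1}=o(N)$. So each event indexed by $\mathcal A$ is the only one of them to occur with probability $(1-o(1))/N$, uniformly. Hence
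$$E[C^{\max}]\ge\frac{1-o(1)}N\sum_{\mathbf a\in\mathcal A\setminus\{\mathbf 1\}}\frac1{\prod_ja_j}\ge\frac{1-o(1)}N\Big(\frac{\ln^rK}{r!}-1\Big),$$
where the last step compares the sum with an integral. Taking the least $N\ge2$ with $h_2(1/N)\le I$ gives the lower bound.

*Upper bound.* Put $L=\ln(1/I)$, let $\mu$ be the restricted prediction, and let $R(x)$ be the ratio of the complete prediction to $\mu(x)$. Write $\mathbb E$ for $E\sum_x\mu(x)$, so that $\mathbb E\phi(R,1)\le I$.

Let $E^j_k$ be conditional expectation given $\mathcal R$, the past of source $j$ at lag $k$, and the complete pasts of the other sources. By Assumption 1, the prediction at lag vector $\mathbf k$ is $\mu\,E_{\mathbf k}R$, where $E_{\mathbf k}=E^r_{k_r}\cdots E^1_{k_1}$. The partial causal measure is $\sum_x\mu\,\phi(R,E_{\mathbf k}R)$.

*Letters with $E_{\mathbf k}R\le R$.* Put $H^0=R$ and $H^j=\min_kE^j_kH^{j-1}$. Then $H^j\le R$, and $H^r\le E_{\mathbf k}R$ for all $\mathbf k$. These letters contribute at most $A_r$, where $A_j=\mathbb E\phi(R,H^j)$.

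On $\{R>0\}$, let $J=\min_kE^j_kR$ and $\rho=\min_k(E^j_kH^{j-1}/E^j_kR)$. Then $\rho J\le H^j\le R$, so
$$\phi(R,H^j)\le\phi(R,J)+R\phi(1,\rho)+(R-J)(1-\rho)\le2\phi(R,J)+2R\phi(1,\rho).$$
The second step uses $\phi(a,b)\ge(a-b)^2/(2a)$ for $b\le a$. On $\{R=0\}$ the left side vanishes.

Lemma 1 gives $\mathbb E\phi(R,J)\le I$. Under the measure weighted by $R$, the ratios defining $\rho$ form a martingale in $[0,1]$ with final value $H^{j-1}/R$. The function $y\mapsto\sqrt{\phi(1,y)}$ is convex on $(0,1]$, because $2\phi(1,y)\ge(1-y)^2$. Doob's $L^2$ inequality therefore gives $\mathbb E[R\phi(1,\rho)]\le4A_{j-1}$. Thus $A_j\le2I+8A_{j-1}$, and $A_r=O(I)$.

*Letters with $E_{\mathbf k}R>R$.* Let $T_j\xi=\max_kE^j_k\xi$ and $T=T_r\cdots T_1$. Fix $c\in(0,1)$. Implied constants below depend only on $r$ and $c$. For $\xi\ge0$, Doob's weak inequality gives
$$P(T_j\xi>y)\le\frac{E(\xi-cy)^+}{(1-c)y}. \tag{13}$$
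Integration and induction on $j$ yield
$$E(T_j\cdots T_1\xi-y)^+\le\frac{(1-c)^{-j}}{j!}\,E\Big[\xi\,\ln_+^j\frac\xi{c^jy}\Big]. \tag{14}$$

Write $R-1=\xi_1+\xi_2+\xi_3$, where the terms are the restrictions of $R-1$ to $\{R\le2\}$, $\{2<R\le1/I\}$ and $\{R>1/I\}$. Let $I_2$ and $I_3$ be the contributions of the last two sets to $\mathbb E\phi(R,1)$.

The function $y\mapsto\phi(R,y)1_{\{y>R\}}$ on $y\ge0$ is nondecreasing and 1-Lipschitz. It is at most $2(\sqrt y-\sqrt R)^2\le4\phi(R,1)+4(y-1)^2$. Its value at $E_{\mathbf k}R$ is therefore at most
$$4\phi(R,1)+8(T|\xi_1|)^2+8\min\{T\xi_2,1\}^2+(T\xi_2-1)^++E_{\mathbf k}\xi_3.$$
The first two terms have $\mathbb E$-mean $O(I)$, by Doob's $L^2$ inequality and $\xi_1^2=O(\phi(R,1))$. For the third, use (13), then (14) with $j=r-1$, and the bound $R\ln R\le4\phi(R,1)$ for $R\ge2$. This gives
$$\mathbb E\min\{T\xi_2,1\}^2=O\big(\mathbb E[\xi_2(1+\ln_+\xi_2)^{r-1}]\big)=O(IL^{r-2}).$$
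For the fourth, (14) gives
$$\mathbb E(T\xi_2-1)^+\le\frac{(1-c)^{-r}}{r!}\,I_2\big(L^{r-1}+O(L^{r-2})\big).$$

For the fifth, we sum over letters before maximizing over lags. The variable $\zeta=\sum_x\mu\,\xi_3$ lies in $[0,1]$ and has mean at most $I_3/(L-1)$. By (14) with $y=I$,
$$E[T\zeta]\le I+\frac{(1-c)^{-r}}{r!}\,\frac{(L+O(1))^r}{L-1}\,I_3.$$
Since $I_2+I_3\le I$, the total is at most $(1-c)^{-r}IL^{r-1}/r!+O(IL^{r-2})$, uniformly over alphabets. Let $I\to0$ and then $c\to0$. ∎

## References

[1] G. Schamberg and T. P. Coleman, "Measuring sample path causal influences with relative entropy," arXiv:1810.05250.

[2] I. Kontoyiannis and M. Skoularidou, "Estimating the directed information and testing for causality," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] G. Schamberg and T. P. Coleman, "On the bias of directed information estimators," arXiv:1902.00580.

[4] K. L. Chung, "A note on the ergodic theorem of information theory," *Ann. Math. Statist.*, vol. 32, 1961.

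[5] P. Harremoës, "Some new maximal inequalities," *Statist. Probab. Lett.*, vol. 78, 2008.

[6] J. Azéma and M. Yor, "Une solution simple au problème de Skorokhod," *Séminaire de Probabilités XIII*, 1979.

[7] L. E. Dubins, D. Gilat, and I. Meilijson, "On the expected diameter of an $L_2$-bounded martingale," *Ann. Probab.*, vol. 37, 2009.

[8] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities," *Ann. Appl. Probab.*, vol. 23, 2013.

[9] H. Zarrabi-Zadeh and T. M. Chan, "A simple streaming algorithm for minimum enclosing balls," *Proc. Canadian Conf. Computational Geometry*, 2006.

[10] R. Cairoli, "Une inégalité pour martingales à indices multiples et ses applications," *Séminaire de Probabilités IV*, 1970.

[11] L. E. Dubins and J. Pitman, "A divergent, two-parameter, bounded martingale," *Proc. Amer. Math. Soc.*, vol. 78, 1980.
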